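\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Sharp Exploration Thresholds for the Convergence of\\ Multi-Agent Q-Learning Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
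Agents who learn independently in a game may never settle on an equilibrium, and exploration is a simple way of making them do so. Hussain, Belardinelli and Piliouras proved that smooth Q-Learning converges in every $N$-player game with influence bound $\delta$ when all exploration rates exceed $\delta(N-1)$. Their argument and its later refinements also make the equilibrium unique, so they cannot lower this bound past $\delta(N-1)/2$.

We show that convergence survives the loss of uniqueness. For all $N$ beyond an absolute constant, every interior trajectory converges to a Quantal Response Equilibrium once the rates exceed $\delta(N-1)/3$. For every $N$, it is enough that they exceed $\delta N/3$ or $\delta(N-1)/\sqrt8$. The payoffs and the numbers of actions are arbitrary, and the rates may differ between agents.

We then construct games with attracting cycles at every rate below $\delta(N-1)/3$, and two-player games with such cycles at every rate below $\delta/\sqrt8$. This determines the threshold for convergence exactly for two players and for all large $N$, and to within $\delta/3$ for every $N$.
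\end{abstract}

\section{Introduction}

When several agents learn at once, each of them is adapting to an environment which the others keep changing. Play can then oscillate forever. A designer who does not know the structure of the game needs a guarantee of convergence which uses only coarse information about the payoffs.

Hussain, Belardinelli and Piliouras \cite[Theorem 1]{HBP} gave such a guarantee for smooth Q-Learning. Suppose that no single opponent can change a reward by more than $\delta$, and that each of the $N$ agents has exploration rate $T_k>\delta(N-1)$. Then learning converges to a unique Quantal Response Equilibrium (QRE). Exploration makes agents play inferior actions, so one would like to use as little of it as possible.

Two different things can go wrong as exploration is reduced. The game may acquire several equilibria, or learning may stop converging. The first already happens in a coordination game when $T_k<\delta(N-1)/2$. It does not imply the second, since the agents may simply settle on one of the equilibria. We therefore ask:
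\begin{center}
\textit{What is the least exploration which makes Q-Learning converge in every game?}
\end{center}

\paragraph*{Main Contribution.}
Let $\tau_N$ be the infimum of the numbers $\tau>0$ such that, in every finite $N$-player game, $\min_kT_k>\tau\delta$ forces every interior trajectory to converge to a QRE. The theorem of \cite{HBP} gives $\tau_N\le N-1$. We prove that, for all $N\ge2$,
\begin{equation}\label{eq:summary}
\frac{N-1}{3}\le\tau_N\le\min\Big\{\frac N3,\ \frac{N-1}{\sqrt8}\Big\},
\end{equation}
and that there is an absolute constant $N_0$ for which
\begin{equation}\label{eq:exact}
\tau_2=\frac1{\sqrt8},\qquad\qquad \tau_N=\frac{N-1}{3}\quad\text{for all }N\ge N_0 .
\end{equation}
The upper bounds lie strictly inside the range in which a game can have several QRE. There, trajectories can move apart, so we show instead that the dynamics contract \emph{areas}. The main work is a sharp bound on the growth of area which does not depend on the number of actions.

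\paragraph*{Related Work.}
The proof in \cite{HBP} uses monotonicity of the entropy-perturbed game, following Melo \cite{Melo}. For network games, Hussain et al.\ \cite{HLBP} replaced $N-1$ by the number of neighbours and gave further conditions involving norms of the adjacency matrix. Leonte et al.\ \cite{Leonte} treated random networks. For affine logit systems, Wang \cite{Wang} gained a sharp factor of two in the Euclidean contraction condition. The same factor appears in total variation arguments in the style of Dobrushin \cite{Dob}; see for instance \cite{DICE}. All of these conditions imply uniqueness. None of them can therefore give a bound in terms of $\delta$ and $N$ below $\delta(N-1)/2$, and we regard that value as the benchmark. Convergence at all positive rates is known under structural assumptions, such as those of potential games \cite{LP} and zero sum network games \cite{LPS}.

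The closest precedent for our method in games is due to Kianercy and Galstyan \cite{KG}, who used area contraction to exclude cycles in $2\times2$ games, where the state space is a plane. That area contraction implies convergence in any dimension was shown by Smith \cite{Smith} and by Li and Muldowney \cite{LM}; see \cite{WKM} for an exposition. Angeli et al.\ \cite{AAS} verify area contraction in reaction networks by allowing the Jacobian to switch arbitrarily, as we do. Hopf bifurcations, which give our lower bounds, were studied for logit dynamics by Hommes and Ochea \cite{HO}.

Our estimates borrow from the theory of projection constants. A real normed space of dimension $m$ has projection constant at most $\sqrt m$ \cite{KS}. For $m=2$ the optimal bound is $4/3$, as conjectured by Gr\"unbaum and proved by Chalmers and Lewicki \cite{CL}. Propositions \ref{prop:volume} and \ref{prop:area} are time-dependent counterparts of these two facts. The idea of bounding an absolute inner product by a quartic comes from this literature \cite{KT,BC,DL}, and our coordinates are Petty's position of minimal perimeter \cite{Petty}. The static theorems concern a single linear map. They do not bound growth when the Jacobian varies in time, and our Lyapunov functions are built for that purpose. A different connection between projection constants and switched systems is studied in \cite{EW}.

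Section \ref{sec:prelim} fixes the model. Section \ref{sec:results} states the convergence result (Theorem \ref{thm:main}), reduces it to two growth estimates, and proves its sharpness (Theorem \ref{thm:cycles}). The growth estimates are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{HBP}, and add one tool from dynamical systems.

\subsection{Game Model}

A game has agents $k=1,\dots,N$, where $N\ge2$. Agent $k$ has a finite action set $S_k$ and plays a probability vector $\x_k=(x_{ki})_{i\in S_k}$. The expected reward $r_{ki}(\x)$ of action $i$ is multilinear in the opponents' strategies and does not depend on $\x_k$.

\begin{definition}[Influence Bound]
The influence bound $\delta$ is the maximum of $|r_{ki}(s_{-k})-r_{ki}(\tilde s_{-k})|$ over all $k$, all $i\in S_k$, and all pure profiles $s_{-k},\tilde s_{-k}$ of the opponents which differ in one agent's action.
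\end{definition}

\begin{definition}[Quantal Response Equilibrium]
Given exploration rates $T_1,\dots,T_N>0$, a joint strategy $\x$ is a QRE if, for each $k$, the probabilities $x_{ki}$ are proportional to $\exp(r_{ki}(\x)/T_k)$.
\end{definition}

A QRE exists by Brouwer's theorem. We write $T=\min_kT_k$ and $n=\sum_k|S_k|$. We assume $\delta>0$, since otherwise the agents do not interact.

\subsection{Learning Model}

The smooth Q-Learning dynamics are
\begin{equation}\label{eq:QL}
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\x)-\langle\x_k,r_k(\x)\rangle-T_k\big(\ln x_{ki}-\langle\x_k,\ln\x_k\rangle\big).
\end{equation}
All trajectories are assumed to be \emph{interior}, meaning that $x_{ki}(0)>0$ for all $k,i$. Direct differentiation shows that they are the images of the solutions of
\begin{equation}\label{eq:score}
\dot y_{ki}=f_{ki}(\y):=r_{ki}(\x)-T_ky_{ki},\qquad x_{ki}=\frac{e^{y_{ki}}}{\sum_je^{y_{kj}}},\qquad \y\in\R^n .
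\end{equation}
Rewards are bounded, so every solution of \eqref{eq:score} enters a fixed compact box and stays there. Fixed points of \eqref{eq:score} correspond to QRE. Multiplying all rewards and all rates by one positive number only changes the unit of time, and we use this to normalise $\delta$.

\subsection{Area Contraction and Convergence}

For a matrix $U$, let $U^{(m)}$ be the matrix of its $m\times m$ minors, and let $|U^{(m)}|$ be the largest absolute value of these minors. The matrix $U^{(m)}$ describes the action of $U$ on $m$-dimensional volume elements, and $(UU')^{(m)}=U^{(m)}U'^{(m)}$.

\begin{lemma}[Li and Muldowney \cite{LM}, extending \cite{Smith}]\label{lem:LM}
Let $f:\R^n\to\R^n$ be continuously differentiable. Suppose that there are $\eta>0$ and a norm on $\R^{\binom n2}$ whose operator norm satisfies
\[
\big\|(e^{tDf(\y)})^{(2)}\big\|\le e^{-\eta t}\qquad\text{for all }\y\in\R^n,\ t\ge0 .
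\]
Then every bounded forward trajectory of $\dot\y=f(\y)$ converges to a single fixed point.
\end{lemma}

The hypothesis is usually given in the equivalent form that the logarithmic norm of the second additive compound of $Df(\y)$ is at most $-\eta$.

\section{Learning beyond the Uniqueness Threshold}\label{sec:results}

We first give conditions under which Q-Learning converges in every game. We then show that their constants cannot be lowered.

\subsection{Convergence through Area Contraction}

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ with the following property. In any finite $N$-player game with influence bound $\delta$, every trajectory of \eqref{eq:QL} converges to a QRE if one of these conditions holds:
\begin{enumerate}[(i)]
\item $T_k>\delta(N-1)/\sqrt8$ for all $k$;
\item $T_k>\delta N/3$ for all $k$;
\item $N\ge N_0$ and $T_k>\delta(N-1)/3$ for all $k$.
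\end{enumerate}
\end{theorem}

The QRE need not be isolated. If the game has only one QRE, then it attracts every trajectory.

\begin{proof}
We bound the growth of area along arbitrary paths, and turn that bound into the norm required by Lemma \ref{lem:LM}.

\paragraph*{Step 1: Linearisation.}
Let $\y(t)$, $t\ge0$, be any piecewise continuous path, not necessarily a trajectory, and let $\x(t)$ be the corresponding strategies. Let
\[
\dot U=Df(\y(t))\,U,\qquad U(0)=I .
\]
Choose $m$ columns of $e^{Tt}U(t)$, and call the rows of the resulting matrix $p_{ki}(t)\in\R^m$. Write $\E_k$ for the expectation over $i\sim\x_k(t)$, and put $v_{ki}=p_{ki}-\E_kp$. The Jacobian of \eqref{eq:score} gives
\[
\dot p_{ki}=-(T_k-T)p_{ki}+\sum_{l\ne k}\sum_{j\in S_l}a_{ki,lj}\,x_{lj}v_{lj},
\]
where $a_{ki,lj}$ is the value of $r_{ki}$ when $l$ plays $j$ and the others follow $\x$. For fixed $k,i,l$, these numbers lie in an interval of length $\delta$. Since $\sum_jx_{lj}v_{lj}=0$, we may subtract its midpoint and assume $|a_{ki,lj}|\le\delta/2$. We have $T_k\ge T$ and $|p_{ki}(0)|\le1$, so variation of constants yields
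\begin{equation}\label{eq:basic}
|\langle u,p_{ki}(t)\rangle|\le|u|+\frac\delta2\sum_{l\ne k}\int_0^t\E_l|\langle u,v(t')\rangle|\,dt'\qquad\text{for all }u\in\R^m .
\end{equation}

\paragraph*{Step 2: Growth of Area.}
In the Appendix we derive the following two estimates from \eqref{eq:basic} alone. They hold for every path.

\begin{proposition}\label{prop:volume}
For $1\le m\le n$,
\[
|U^{(m)}(t)|\le2^{m/2}\exp\Big(\big(\tfrac{\sqrt m}{2}\,\delta(N-1)-mT\big)t\Big).
\]
\end{proposition}

\begin{proposition}\label{prop:area}
There are absolute constants $C$ and $N_0$ such that
\[
|U^{(2)}(t)|\le C\exp\Big(\big(\tfrac23\,\delta N'-2T\big)t\Big)
\]
holds (a) with $N'=N$ for every $N$, and (b) with $N'=N-1$ for $N\ge N_0$.
\end{proposition}

Thus each of (i)--(iii) gives an $\eta>0$ such that $|U^{(2)}(t)|\le Ce^{-\eta t}$, uniformly over paths.

\paragraph*{Step 3: From Areas to Trajectories.}
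Following the construction of Rota and Strang \cite{RS}, set
\[
\|z\|=\sup e^{\eta t}\,|U^{(2)}(t)z|,\qquad z\in\R^{\binom n2},
\]
where the supremum is over all $t\ge0$ and all piecewise constant paths. This is finite by Step 2, and it is at least $|z|$, so it is a norm. Any path can be preceded by a piece of duration $t$ which is constant at $\y$. Hence $\|(e^{tDf(\y)})^{(2)}z\|\le e^{-\eta t}\|z\|$. By Lemma \ref{lem:LM}, each solution of \eqref{eq:score} converges to a fixed point, and so $\x(t)$ converges to a QRE.
\end{proof}

The other cases of Proposition \ref{prop:volume} describe the dynamics on either side of Theorem \ref{thm:main}. Part (a) below is the familiar factor of two mentioned in the Introduction, which we record for comparison.

\begin{corollary}\label{cor}
(a) If $T>\delta(N-1)/2$, the QRE is unique and all trajectories converge to it exponentially. For every $N$, uniqueness can fail at any $T<\delta(N-1)/2$.

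(b) If $T>\delta(N-1)/(2\sqrt m)$ for a positive integer $m$, then the limit set of every trajectory has Hausdorff dimension at most $m$.
\end{corollary}

\begin{proof}
(a) With $m=1$, the derivative of the flow of \eqref{eq:score} decays exponentially, uniformly on $\R^n$. So every solution approaches any given fixed point exponentially. For the second claim, take two actions, equal rates and $r_{ki}=\delta\sum_{l\ne k}x_{li}$. The symmetric QRE are given by $z=\tanh(\delta(N-1)z/(2T))$, where $z=x_{k1}-x_{k2}$. This equation has three solutions when $T<\delta(N-1)/2$.

(b) We may assume $m\le n$. Douady and Oesterl\'e \cite{DO} proved that a compact set $K$ has Hausdorff dimension at most $m$ if a $C^1$ map $\varphi$ satisfies $\varphi(K)=K$ and the product of the $m$ largest singular values of $D\varphi$ is less than one on $K$. By Proposition \ref{prop:volume}, this applies to a limit set of \eqref{eq:score} and the time-$t$ map, for large $t$. The smooth map $\y\mapsto\x$ does not increase dimension.
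\end{proof}

\subsection{Cycles through Insufficient Exploration}

\begin{theorem}\label{thm:cycles}
Let $\delta,T>0$ and $N\ge2$. Suppose that $T<\delta(N-1)/3$, or that $N=2$ and $T<\delta/\sqrt8$. Then there is an $N$-player game with influence bound $\delta$ in which \eqref{eq:QL}, with all rates equal to $T$, has an attracting non-constant periodic orbit. Three actions per agent suffice in the first case, and four in the second.
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:cycles} together give \eqref{eq:summary} and \eqref{eq:exact}.

\begin{proof}
Let $q\in\{3,4\}$ and $\omega=e^{2\pi\ii/q}$, and label the actions $0,\dots,q-1$. Given $\Lambda_k\in\C$, define
\[
r_{kj}(\x)=\sum_{l\ne k}\sum_{j'}\re\big(\Lambda_k\omega^{j'-j}\big)x_{lj'} .
\]
Each reward vector lies in the plane $\{(\re(z\bar\omega^j))_j:z\in\C\}$. The component of $\y_k$ orthogonal to this plane therefore decays as $e^{-Tt}$. On the invariant subspace $y_{kj}=\re(z_k\bar\omega^j)$, equation \eqref{eq:score} reads
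\[
\dot z_k=\Lambda_k\sum_{l\ne k}F(z_l)-Tz_k,\qquad F(z)=\frac{\sum_j\omega^j\exp\re(z\bar\omega^j)}{\sum_j\exp\re(z\bar\omega^j)} .
\]
Expanding the exponentials gives
\[
F(z)=\frac z2-\frac{|z|^2z}{16}+O(|z|^4)+\begin{cases}\bar z^2/8,&q=3,\\ \bar z^3/48,&q=4.\end{cases}
\]

Fix a small $\alpha>0$ and regard $T$ as a parameter. For $q=3$, take $\Lambda_k=e^{\ii\alpha}$ and $\zeta=\frac1N\sum_kz_k$. For $q=4$ and $N=2$, take $\Lambda_1=e^{\ii(\alpha+\pi/4)}$, $\Lambda_2=e^{\ii(\alpha-\pi/4)}$ and $\zeta=(e^{-\ii\pi/4}z_1+z_2)/2$. In both cases, the linearisation of \eqref{eq:score} at the origin has the simple eigenvalues $\frac{N-1}2e^{\pm\ii\alpha}-T$, carried by $\zeta$. Its other eigenvalues are $-\frac12e^{\pm\ii\alpha}-T$ and $-T$. The first pair crosses the imaginary axis transversally at $T^*=\frac{N-1}{2}\cos\alpha$.

For $q=3$, the diagonal $z_1=\dots=z_N$ is a centre manifold. For $q=4$, on a centre manifold we have $z_1=e^{\ii\pi/4}\zeta+O(|\zeta|^2)$ and $z_2=\zeta+O(|\zeta|^2)$, and the two terms in $\bar\zeta^3$ cancel. At $T=T^*$ the reduced equation is thus
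\[
\dot\zeta=(N-1)e^{\ii\alpha}\Big(\frac\zeta2+\kappa\bar\zeta^2-\frac{|\zeta|^2\zeta}{16}\Big)-T^*\zeta+O(|\zeta|^4),
\]
with $\kappa=1/8$ for $q=3$ and $\kappa=0$ for $q=4$. There are no terms in $\zeta^2$ or $|\zeta|^2$. The first Lyapunov coefficient therefore has the sign of the real part of the coefficient of $|\zeta|^2\zeta$, which is negative. By the Hopf bifurcation theorem \cite[Chapters 3 and 5]{Kuz}, there is an attracting periodic orbit for all $T$ slightly below $T^*$. The map $\y\mapsto\x$ is open, and it is injective on the invariant subspace. So the image of this orbit is a non-constant attracting orbit of \eqref{eq:QL}.

As $\alpha\to0$, the influence bound tends to $3/2$ for $q=3$ and to $\sqrt2$ for $q=4$. We thus obtain cycles with $T/\delta$ arbitrarily close to $(N-1)/3$ and $1/\sqrt8$ respectively. To reach any smaller ratio, add $\lambda x_{2,0}$ to every reward of agent $1$. This leaves \eqref{eq:QL} unchanged, while the influence bound is continuous and unbounded in $\lambda$. A rescaling then gives the prescribed $\delta$ and $T$.
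\end{proof}

\subsection{Discussion of Results}

For large $N$, the worst-case behaviour of Q-Learning has three regimes. Above $\delta(N-1)/2$, all trajectories share one limit. Between $\delta(N-1)/3$ and $\delta(N-1)/2$, all trajectories converge, but the limit can depend on the starting point. Below $\delta(N-1)/3$, an open set of trajectories can oscillate forever. By Corollary \ref{cor}, the dependence on the starting point in Theorem \ref{thm:main} is unavoidable.

The constants in (i) and (ii) are also optimal in their own forms. If a single constant $c$ is to serve for all $N$, then the least one in the condition $T>c\,\delta(N-1)$ is $1/\sqrt8$, and the least one in the condition $T>c\,\delta N$ is $1/3$.

Some questions remain. We have not computed $N_0$, and our proof would give a large value. For $3\le N<N_0$ we obtain only \eqref{eq:summary}, and we do not decide what happens when $T$ equals the threshold. Our conditions use only $\delta$ and $N$, so on a particular game, such as a sparse network game, the criteria of \cite{HLBP,Leonte} may require less exploration. Finally, as in \cite{HBP}, the results concern continuous time.

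\section{Conclusion}

Q-Learning needs less exploration to converge than it needs to have a unique equilibrium. With many agents, the threshold for convergence is exactly one third of the bound in \cite{HBP}, and with two agents it is $1/\sqrt8$ of that bound. Natural next steps are to find $\tau_N$ for the remaining values of $N$, and to extend the area estimate to discrete time.

\section*{Appendix}

We keep the notation of Step 1. We write $\avg$ for the average over $k=1,\dots,N$, and $\E=\avg\E_k$. The $m\times m$ minors of $e^{Tt}U$ in the chosen columns are the determinants of $m$ of the vectors $p_{ki}$, so it suffices to bound these. Derivatives are taken away from the discontinuities of the path.

\subsection*{Growth of Volumes}

\begin{proof}[Proof of Proposition \ref{prop:volume}]
Normalise $\delta(N-1)=2$, and put $\eps=1/(N-1)$ and $\alpha=1/\sqrt m$. Define the symmetric $m\times m$ matrices
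\[
M_k=\alpha I+\int_0^te^{-\alpha t'}\E_k[vv^\top]\,dt',\qquad M=\avg M_k,\qquad B_k=M_k-M,
\]
\[
G_k=M-\eps B_k=\eps\sum_{l\ne k}M_l,\qquad H_k=M+\eps B_k=(1-\eps)M+\eps M_k .
\]
Both $G_k$ and $H_k$ are positive definite. Apply the Cauchy--Schwarz inequality to \eqref{eq:basic}, using $\alpha^{-1}+\int_0^te^{\alpha t'}dt'=e^{\alpha t}/\alpha$. This gives the first of the relations
\begin{equation}\label{eq:ellipse}
p_{ki}p_{ki}^\top\preceq\frac{e^{\alpha t}}\alpha G_k,\qquad \dot M_k\preceq e^{-\alpha t}\,\E_k[pp^\top].
\end{equation}
The second holds because a covariance matrix is dominated by the matrix of second moments. Let
\[
\Psi(t)=\min_{\det L=1}\Big\{\tr\big[(LML^\top)^2\big]+\eps\avg\tr\big[(LB_kL^\top)^2\big]\Big\}.
\]
Since $M\succeq\alpha I$, the minimum can be restricted to a compact set of matrices $L$, locally uniformly in $t$. So it is attained, and $\Psi$ is continuous. Also $\Psi(0)=1$.

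Fix a time $t$, and change coordinates by a minimiser $L$ for that time. This preserves determinants and \eqref{eq:ellipse}. Stationarity under $e^{\lambda S}$, for symmetric $S$ of trace zero, gives
\[
M^2+\eps\avg B_k^2=(\Psi/m)I,\qquad\text{and hence}\qquad M^2\preceq(\Psi/m)I .
\]
The eigenvalues of $H_kG_k$ are real and positive. If $u$ is a unit eigenvector for the largest one, $\lambda_k$, then
\[
\lambda_k=\langle G_ku,H_ku\rangle=|Mu|^2-\eps^2|B_ku|^2\le\Psi/m .
\]
By \eqref{eq:ellipse}, $p_{ki}^\top H_kp_{ki}\le\lambda_k\,p_{ki}^\top G_k^{-1}p_{ki}\le\lambda_ke^{\alpha t}/\alpha$. Holding $L$ fixed and using $\avg B_k=0$, we bound the upper right derivative of $\Psi$ by
\[
2\avg\tr(H_k\dot M_k)\le\frac{2\Psi}{\alpha m}=2\alpha\Psi .
\]
Thus $\Psi(t)\le e^{2\alpha t}$. In the minimising coordinates, $G_k\preceq2M\preceq2\alpha e^{\alpha t}I$, so $|p_{ki}|^2\le2e^{2\alpha t}$. By Hadamard's inequality, each determinant is at most $2^{m/2}e^{\sqrt m\,t}$ in absolute value.
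\end{proof}

\subsection*{An Inequality on the Circle}

The constant $1/3$ comes from an inequality for measures on the circle. Define $\gamma$ by
\begin{equation}\label{eq:gamma}
\tfrac32|\cos\theta|=1+\tfrac7{12}\cos2\theta-\tfrac1{12}\cos4\theta-\tfrac1{12}\gamma(\theta).
\end{equation}
With $z=|\cos\theta|$, we have $\gamma=2(1-z)(2z-1)^2(z+2)$ and $\sin^23\theta=(1-z^2)(4z^2-1)^2$. Therefore
\[
2\sin^23\theta=\gamma(\theta)\Big(4z^2+\frac{5z+1}{z+2}\Big).
\]
The bracket lies between $1/2$ and $4z^2+2=2(2+\cos2\theta)$, so
\begin{equation}\label{eq:gammabounds}
\frac{\sin^23\theta}{2+\cos2\theta}\le\gamma(\theta)\le4\sin^23\theta .
\end{equation}

\begin{lemma}\label{lem:circle}
Let $\rho$ be a probability measure on the circle, with moments $\mu_j=\int e^{\ii j\theta}d\rho$. Suppose that $\mu_2=0$, and put $s=|\mu_4|^2$. Define
\[
h(\phi)=\tfrac32\int|\cos(\theta-\phi)|\,d\rho,\qquad \Sigma(\phi)=\int\sin^2\big(3(\theta-\phi)\big)\,d\rho,
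\]
\[
g(\phi)=1+\frac1{24}\re\Big[\bar\mu_4e^{4\ii\phi}-s+\frac{\bar\mu_4\mu_6\,(e^{-2\ii\phi}+\frac13\bar\mu_4e^{2\ii\phi})}{1-s/9}\Big].
\]
Then $|\mu_4\mu_6|\le1/2$, and for all $\phi$,
\[
g(\phi)+h(\phi)\le2-\frac{s+\Sigma(\phi)}{480}.
\]
\end{lemma}

\begin{proof}
The functions $1$ and $e^{2\ii\theta}$ are orthonormal in $L^2(\rho)$. Bessel's inequality for $e^{6\ii\theta}$ gives $|\mu_6|^2+|\mu_4|^2\le1$, and the first claim follows.

Rotating $\rho$ by $-\phi$ replaces $\mu_j$ by $\mu_je^{-\ii j\phi}$, so we may assume $\phi=0$. The numerator of the fraction inside $g$ has modulus at most $2/3$, and $1\le(1-s/9)^{-1}\le1+s/8$. Removing the denominator thus changes this fraction by at most $s/12$. By \eqref{eq:gamma}, $24(h(0)-1)=-2\re\mu_4-2\int\gamma\,d\rho$. Hence $J:=24(g(0)+h(0)-2)$ satisfies
\[
J\le-\tfrac{11}{12}s+\re\big(\bar\mu_4(\mu_6-1)\big)+\tfrac13\re(\bar\mu_4^2\mu_6)-2\int\gamma\,d\rho .
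\]
Put $\sigma=\sin3\theta$, $\chi=\cos2\theta$ and $\xi=\re(\ii\bar\mu_4e^{3\ii\theta})$. Then
\[
\re\big(\bar\mu_4(e^{6\ii\theta}-1)\big)=2\sigma\xi,\qquad \re(\bar\mu_4^2e^{6\ii\theta})=s-2\xi^2,\qquad \xi^2\le s .
\]
Using \eqref{eq:gammabounds}, and then $2\sigma\xi\le\frac{24}{13}\frac{\sigma^2}{2+\chi}+\frac{13}{24}(2+\chi)\xi^2$, we get
\begin{align*}
J&\le-\frac7{12}s+\int\Big(2\sigma\xi-\frac23\xi^2-\frac{2\sigma^2}{2+\chi}\Big)d\rho\\
&\le-\frac7{12}s+\int\frac{10+13\chi}{24}\,\xi^2\,d\rho-\frac2{13}\int\frac{\sigma^2}{2+\chi}\,d\rho .
\end{align*}
Now $\frac{10+13\chi}{24}\xi^2\le\frac{1+\chi}2\xi^2\le\frac{1+\chi}{2}s$, and $\int\chi\,d\rho=0$. Therefore
\[
J\le-\frac s{12}-\frac2{39}\Sigma(0)\le-\frac{s+\Sigma(0)}{20}.\qedhere
\]
\end{proof}

\subsection*{Growth of Areas}

Let $m=2$ and identify $\R^2$ with $\C$. We set up both parts of Proposition \ref{prop:area} together. Normalise $\delta N'=3$, and put $\eps=0$ in part (a) and $\eps=1/(N-1)$ in part (b). We must show that the determinant of any two of the $p_{ki}(t)$ is $O(e^{2t})$.

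Let $\Pi_k(t)$ be the measure on $\C$ defined by
\[
\int\psi\,d\Pi_k(t)=\frac16\int_0^{2\pi}\psi(e^{\ii\theta})\,d\theta+\int_0^t\E_k\psi(v(t'))\,dt' .
\]
For an invertible real-linear map $L:\C\to\C$, define measures on the circle by
\[
\int\psi\,d\rho_k=\int|Lz|\,\psi(\arg Lz)\,d\Pi_k(z),\qquad\rho=\avg\rho_k .
\]
Write $w=Lv=|w|e^{\ii\phi}$. For even $j$, put
\[
\mu_j^k=\int e^{\ii j\theta}d\rho_k,\qquad\nu_j^k=\E_k\big[|w|e^{\ii j\phi}\big],\qquad h_k(\phi)=\tfrac32\int|\cos(\theta-\phi)|\,d\rho_k .
\]
Their averages over $k$ are denoted by $\mu_j$, $\nu_j$ and $h$. We have $\frac32\cdot\frac16\int_0^{2\pi}|\langle u,e^{\ii\theta}\rangle|d\theta=|u|$. So \eqref{eq:basic}, applied to $u=L^\top e^{\ii\phi}$, gives in both parts
\begin{equation}\label{eq:support}
|\langle e^{\ii\phi},Lp_{ki}\rangle|\le h(\phi)+\eps\big(h(\phi)-h_k(\phi)\big)\qquad\text{for all }\phi .
\end{equation}
Indeed, in part (b) the right side is $\frac1{N-1}\sum_{l\ne k}h_l(\phi)$, and in part (a) we have added the term $l=k$ to \eqref{eq:basic}.

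We let $L$ move so that $\rho$ always satisfies the hypotheses of Lemma \ref{lem:circle}.

\begin{lemma}\label{lem:frame}
There is a continuous, piecewise $C^1$ family $L(t)$, $t\ge0$, with $L(0)=\frac3\pi I$, along which $\mu_0=1$, $\mu_2=0$ and $\frac d{dt}\ln\det L=-2\nu_0$. Moreover,
\begin{equation}\label{eq:moments}
\dot\mu_j^k=\nu_j^k-\nu_0\mu_j^k-\frac{j+1}2\beta\mu_{j-2}^k+\frac{j-1}2\bar\beta\mu_{j+2}^k,
\end{equation}
where, with $s=|\mu_4|^2$, the number $\beta$ is given by
\begin{equation}\label{eq:beta}
\frac32\beta-\frac12\mu_4\bar\beta=\nu_2,\qquad\text{that is,}\qquad\frac32\beta=\frac{\nu_2+\frac13\mu_4\bar\nu_2}{1-s/9}.
\end{equation}
At all times, $|Lp_{ki}|\le3$, $|w|\le6$ and $|\beta|\le\nu_0\le6$.
\end{lemma}

\begin{proof}
Define $L$ by the differential equation
\[
\dot Lz=-\nu_0Lz-\beta\,\overline{Lz}\qquad(z\in\C).
\]
The functions $e_j(z)=|z|e^{\ii j\arg z}$ are Lipschitz. So the right side is piecewise continuous in $t$ and locally Lipschitz in $L$ while $|\mu_4|<3$. Initially $\rho$ is the uniform probability measure, so a local solution exists. If $\dot z=-\nu_0z-\beta\bar z$, then
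\[
\frac d{dt}e_j(z)=-\nu_0e_j(z)-\frac{j+1}2\beta\,e_{j-2}(z)+\frac{j-1}2\bar\beta\,e_{j+2}(z).
\]
Since $\mu_j^k=\int e_j(Lz)\,d\Pi_k$, this proves \eqref{eq:moments}. Averaging over $k$ and using \eqref{eq:beta},
\[
\dot\mu_0=\nu_0(1-\mu_0)-\re(\bar\beta\mu_2),\qquad\dot\mu_2=\tfrac32\beta(1-\mu_0)-\nu_0\mu_2 .
\]
This system is linear and homogeneous in $(1-\mu_0,\mu_2)$, so $\mu_0=1$ and $\mu_2=0$ persist. It follows that $|\mu_4|\le1$ and $h\le3/2$. The stated bounds now follow from \eqref{eq:support} and \eqref{eq:beta}. They show that $L$ solves a linear equation with bounded coefficients, so it exists and stays invertible for all time. Finally, $z\mapsto\beta\bar z$ has trace zero, which gives the formula for $\det L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:area}(a)]
Consider
\[
V=-\frac12\ln\det L+\frac s{48}.
\]
As $|Lp_{ki}|\le3$, the determinant of any two of the $p_{ki}$ is at most $9e^{2V}$ in absolute value. It is therefore enough to show that $V(t)\le V(0)+t+O(1)$. By \eqref{eq:moments},
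\begin{equation}\label{eq:mu4}
\dot\mu_4=\nu_4-\nu_0\mu_4+\tfrac32\bar\beta\mu_6 .
\end{equation}
Substituting \eqref{eq:beta}, we obtain, with $g$ as in Lemma \ref{lem:circle},
\[
\dot V=\nu_0+\tfrac1{24}\re(\bar\mu_4\dot\mu_4)=\E\big[|w|\,g(\phi)\big].
\]
Since $w=Lp-\E_kLp$, we have $\E_k|w|^2=\E_k\langle w,Lp\rangle$. So \eqref{eq:support} gives
\[
0\le\E\big[|w|\,h(\phi)-|w|^2\big]+\eps X,\qquad X:=\E\big[|w|\,(h(\phi)-h_k(\phi))\big].
\]
Add the last two displays, apply Lemma \ref{lem:circle}, and use $2|w|-|w|^2=1-(|w|-1)^2$. The result is
\begin{equation}\label{eq:Vdot}
\dot V\le1-\frac Z{480}+\eps X,\qquad Z:=\E\big[(|w|-1)^2+|w|\,(s+\Sigma(\phi))\big]\ge0 .
\end{equation}
This holds for both choices of $\eps$. For $\eps=0$ it gives $\dot V\le1$, which proves part (a).
\end{proof}

\subsection*{The Exact Bound for Many Agents}

In part (b) we must also control $\eps X$, which measures how the agents differ from their average. We show that, up to a time derivative, $X$ is at most a constant multiple of $Z$. Below, $c,C>0$ and all implied constants are absolute, and may change from line to line. In particular, they do not depend on $N$.

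Suppressing the index $k$, write $d_j=\mu_j^k-\mu_j$. Then $\avg d_j=0$, and $|d_j|\le\mu_0^k+1=d_0+2$ for all $j$. Define
\begin{align*}
D_k^2&=d_0^2+|d_2|^2+|d_4|^2+|d_6|^2,&D^2&=\avg D_k^2,\\
Q_k&=d_0^2+\tfrac7{12}|d_2|^2-\tfrac1{12}|d_4|^2,&Q&=\avg Q_k,\\
R&=\avg\big(-\tfrac{15}8d_0d_2+\tfrac12\bar d_2d_4-\tfrac18\bar d_4d_6\big),&W&=\tfrac12Q-\tfrac13\re(\mu_4\bar\mu_6R).
\end{align*}
Each of $Q$, $R$ and $W$ is $O(D^2)$.

\begin{lemma}\label{lem:corrector}
We have $W\ge D^2/96-2$ and $X+\dot W\le-cD^2+CZ(1+D^2)$.
\end{lemma}

\begin{proof}
Let $K=\avg(d_0+2)^2=\avg d_0^2+4$. Then $|R|\le\frac52K$ and $D^2\le4K$. Since $|\mu_4\mu_6|\le\frac12$,
\[
W\ge\frac{K-4}2-\frac K{24}-\frac{5K}{12}=\frac K{24}-2\ge\frac{D^2}{96}-2 .
\]
We prove the second inequality in four steps.

\paragraph*{Step 1: Quantities Controlled by $Z$.}
Put
\[
a_k=\E_k\big[|w|\,|e^{6\ii\phi}-\mu_6|^2\big],\qquad b_k=\int|e^{6\ii\theta}-\mu_6|^2d\rho_k ,
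\]
with averages $a$ and $b=1-|\mu_6|^2$. We have $4\Sigma(\phi)=\int|e^{6\ii\theta}-e^{6\ii\phi}|^2d\rho=b+|e^{6\ii\phi}-\mu_6|^2$. Hence
\[
Z=\E(|w|-1)^2+\nu_0(s+b/4)+a/4 .
\]
It follows that
\begin{equation}\label{eq:small}
(\nu_0-1)^2+a+b+s=O(Z).
\end{equation}
This is immediate if $\nu_0\ge1/2$. Otherwise $Z\ge(\nu_0-1)^2\ge1/4$, while the left side is bounded.

\paragraph*{Step 2: A Lower Bound on $Q$.}
We have
\[
\mu_4^k-\mu_6\overline{\mu_2^k}=\int e^{-2\ii\theta}(e^{6\ii\theta}-\mu_6)\,d\rho_k,\qquad\mu_6^k-\mu_6\mu_0^k=\int(e^{6\ii\theta}-\mu_6)\,d\rho_k .
\]
Both have modulus at most $(\mu_0^kb_k)^{1/2}$. If $\mu_0^k\le3$, then
\[
|d_4|^2\le3(|d_2|^2+3b_k+s),\qquad|d_6|^2\le2(d_0^2+3b_k),
\]
and so $Q_k\ge d_0^2+\frac13|d_2|^2-C(b_k+s)\ge cD_k^2-C(b_k+s)$. If $\mu_0^k>3$, then $d_0>2$ and $|d_j|\le2d_0$, so $Q_k\ge\frac23d_0^2\ge cD_k^2$. Averaging and using \eqref{eq:small},
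\begin{equation}\label{eq:coercive}
Q\ge cD^2-CZ .
\end{equation}

\paragraph*{Step 3: An Upper Bound on $X$.}
Let $Y=\avg\re\big(d_0\nu_0^k+\frac7{12}\bar d_2\nu_2^k-\frac1{12}\bar d_4\nu_4^k\big)$. By \eqref{eq:gamma},
\[
X+Y=\frac1{12}\E\Big[|w|\int\gamma(\theta-\phi)\,d(\rho_k-\rho)(\theta)\Big].
\]
By \eqref{eq:gammabounds}, $0\le\gamma(\theta-\phi)\le2|e^{6\ii\theta}-\mu_6|^2+2|e^{6\ii\phi}-\mu_6|^2$. Also $\nu_0^k\le6$, $\mu_0^k\le1+D_k$ and $a_k^2\le24a_k$. Therefore
\begin{equation}\label{eq:XY}
X+Y\le\tfrac16\avg(\nu_0^kb_k+\mu_0^ka_k)\le CZ+CD\sqrt Z .
\end{equation}

\paragraph*{Step 4: The Derivative of $W$.}
By \eqref{eq:moments},
\[
\dot d_j=\nu_j^k-\nu_j-\nu_0d_j-\frac{j+1}2\beta d_{j-2}+\frac{j-1}2\bar\beta d_{j+2},\qquad d_{-2}=\bar d_2 .
\]
Substitute this into $\dot Q$. The terms $\nu_j$ which are subtracted from $\nu_j^k$ drop out because $\avg d_j=0$, and we are left with
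\begin{equation}\label{eq:Qdot}
\tfrac12\dot Q=Y-\nu_0Q+\re(\bar\beta R).
\end{equation}
The number $\beta$ need not be small when $Z$ is, and the second term of $W$ is there to cancel $\re(\bar\beta R)$. By \eqref{eq:small} and \eqref{eq:beta},
\[
\nu_4-\mu_6\bar\nu_2=\E\big[|w|e^{-2\ii\phi}(e^{6\ii\phi}-\mu_6)\big]=O(\sqrt Z),\qquad\nu_2=\tfrac32\beta+O(\sqrt Z).
\]
So \eqref{eq:mu4} gives $\dot\mu_4=3\bar\beta\mu_6+O(\sqrt Z)$. Since $1-|\mu_6|^2=b\le\sqrt b$, it follows that
\[
\bar\mu_6\dot\mu_4=3\bar\beta+O(\sqrt Z).
\]
Next, $\mu_4=O(\sqrt Z)$ and $\dot\mu_6=O(1)$. For $j=0,2,4,6$ we have $\dot d_j=O(1+D_k)$, where for $j=6$ we use $|d_8|\le d_0+2$. Thus $\dot R=O(D+D^2)$, and
\begin{equation}\label{eq:cubic}
\frac d{dt}\,\frac13\re(\mu_4\bar\mu_6R)=\re(\bar\beta R)+O\big(\sqrt Z\,(D+D^2)\big).
\end{equation}
Combining \eqref{eq:XY}, \eqref{eq:Qdot} and \eqref{eq:cubic} with $\nu_0=1+O(\sqrt Z)$ yields
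\[
X+\dot W\le-Q+CZ+C\sqrt Z\,D(1+D).
\]
Now apply \eqref{eq:coercive}, and bound the last term by $\frac c2D^2+CZ(1+D^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:area}(b)]
We have $|X|\le9$, because $|w|\le6$, $0\le h\le\frac32$, $0\le h_k\le\frac32\mu_0^k$ and $\avg\mu_0^k=1$. Hence $WX\le C_1D^2$ for an absolute constant $C_1$. With $c$ from Lemma \ref{lem:corrector}, fix $A=\max\{3,C_1/c\}$. Then $A+W\ge1+D^2/96$, and
\[
X+\frac d{dt}A\ln(A+W)=\frac{A(X+\dot W)+WX}{A+W}\le\frac{CAZ(1+D^2)}{1+D^2/96}\le C_2Z
\]
for an absolute constant $C_2$. Choose an integer $N_0\ge1+480C_2$. For $N\ge N_0$ we have $\eps C_2\le1/480$, so \eqref{eq:Vdot} gives
\[
\frac d{dt}\big[V+\eps A\ln(A+W)\big]\le1 .
\]
Since $W(0)=0$ and $\ln(A+W)\ge0$, we conclude that $V(t)\le V(0)+t+A\ln A$. As in part (a), the determinants are $O(e^{2t})$.
\end{proof}

\end{document}
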